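# A short proof of the fairness bound in model-sharing games

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who combine their models generally end up with different errors. Donahue and Kleinberg showed that if no agent has more than $c$ times the noise/bias ratio in samples, then two errors in one coalition differ by a factor of at most $2c+1$, and that this is tight. They reach uniform and fine-grained federation by verifying five axioms separately for each. We prove the bound for both methods at once from a single inequality: any agent's error under uniform federation is at most $2c+1$ times any agent's error under any weights. The proof takes a few lines, uses no derivatives, and never computes the optimal weights. It gives the same tight bound for every weighting method that is no worse than uniform federation, including coarse-grained federation. We also recover the axiomatic form of the theorem, and both proportional fairness guarantees, by short arguments.

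## 1 Introduction

Suppose that several clinics each want to estimate a recovery rate from their own small set of patients. Averaging the estimates reduces noise. It also introduces bias, because the true rates differ. The *model-sharing games* of Donahue and Kleinberg [3] describe this trade-off exactly. A shared average leans toward the clinic with the most data, so the clinics do not benefit equally, and one may ask how unequal their errors can be.

Donahue and Kleinberg [5] gave a sharp answer: the ratio is at most $2c+1$, where $c$ bounds the size of the largest player in units of the noise/bias ratio. They derive this for every *modular* method, meaning one that satisfies five axioms. That deduction is brief. The work lies in showing that it applies to an actual method. For *uniform* federation, which builds one shared model, they differentiate the error ratio in each player's size. For *fine-grained* federation, which builds an optimal model for each player, they substitute and simplify the optimal weights from [3] and then differentiate. These calculations take several pages.

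**The present work:**

We observe that an error under either method lies between two simple quantities. It is at most the error of the shared model, and it is at least a lower bound that holds for all weights. These two quantities are already within a factor $2c+1$ of each other, even when they belong to different players.

- For **egalitarian fairness**, this comparison (Lemma 3) proves the bound for both methods simultaneously, and for every method between them. It does not use the axioms. So that the result of [5] is obtained in full, we also prove the bound for arbitrary modular methods, where we keep the original deduction, and give a short proof that both methods are modular. Theorems 1 and 2 below contain Theorems 1–3 of [5].
- For **proportional fairness**, the same formulas reduce each of the two guarantees in [5] to a few lines.

No result from earlier work is assumed. The one tool is the weighted Cauchy–Schwarz inequality, written as an identity.

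## 2 Related work and fairness definitions

The closest work is [5], whose definitions we use. The model and its error formula come from [3]. Several other ingredients are also known:

- The formula for the difference of two uniform errors, in (4) below, appears in the appendix of [5], where it is used for proportional fairness.
- The two-player optimum (7) is the usual inverse-variance combination of two estimates; see Grimberg et al. [7].
- Formula (8) is equivalent to a lemma in the appendix of [5]. It is also the classical loss of the homogeneous Bühlmann–Straub credibility estimator [1, Chapter 4].

Comparing an upper bound on a player's error with a lower bound over all alternatives is how [4] bounds the Price of Anarchy. Chen et al. [2] compare federated averaging with optimal personalization in a minimax setting. To our knowledge, the comparison between different players in Lemma 3 is new.

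### 2.1 Egalitarian fairness

The first notion asks that the members of a coalition have similar errors. Gao et al. [6] study how this goal interacts with the stability of coalitions. Write $err_i(C)$ for the error of player $i$ in coalition $C$, and $n_i$ for its number of samples.

**Definition 1.** A coalition $C$ is *$\lambda$-egalitarian* if $err_i(C)\le \lambda\cdot err_j(C)$ for all $i,j\in C$.

### 2.2 Proportional fairness

The second notion measures errors against local learning, where error is inversely proportional to sample size.

**Definition 2.** A coalition $C$ is *$\alpha$-proportional* if $n_s\cdot err_s(C)\le\alpha\cdot n_\ell\cdot err_\ell(C)$ for all $s,\ell\in C$ with $n_s\le n_\ell$.

## 3 Model and assumptions

### 3.1 Model sharing methods

Each player $k$ has an unknown mean $\theta_k$ and a local estimate $\hat\theta_k$, the average of its $n_k$ samples. Fix a finite coalition $C$; sums run over $k\in C$. A *weight vector* is a deterministic $v\in\mathbb R^C$ with $\sum_k v_k=1$, and it defines the model $\sum_k v_k\hat\theta_k$. Let $e_j$ be the $j$th unit vector, which represents local learning by player $j$. There are three standard methods [3].

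- In **uniform** federation, everyone uses the vector $w$ with $w_k=n_k/\sum_i n_i$.
- In **coarse-grained** federation, player $j$ uses its best vector of the form $te_j+(1-t)w$ with $t\in[0,1]$.
- In **fine-grained** federation, player $j$ uses its best weight vector.

### 3.2 Theoretical model from Donahue and Kleinberg [3]

Each player independently draws a mean $\theta_k$ and a noise variance $\epsilon_k^2$ from a common distribution. It then draws $n_k$ independent samples with that mean and variance. Put $\mu_e=\mathbb E[\epsilon_k^2]$ and $\sigma^2=\operatorname{Var}(\theta_k)$, both positive and finite. The *noise/bias ratio* is $\mu_e/\sigma^2$.

We measure sample sizes in units of this ratio:
$$x_k=\frac{n_k\sigma^2}{\mu_e},\qquad X=\sum_k x_k,\qquad\text{so that}\quad w_k=\frac{x_k}{X}.$$
We measure expected squared error in units of $\sigma^2$, which affects neither fairness notion. The norm $\|\cdot\|$ is Euclidean.

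**Lemma 1** ([3]). *The error of player $j$ using the weight vector $v$ is*
$$E_j(v)=\sum_k\frac{v_k^2}{x_k}+\|v-e_j\|^2. \tag{1}$$

*Proof.* The coordinates of $v-e_j$ sum to zero, so
$$\sum_k v_k\hat\theta_k-\theta_j=\sum_k v_k(\hat\theta_k-\theta_k)+\sum_k (v-e_j)_k\,(\theta_k-\mathbb E\theta_k).$$
The variables $\hat\theta_k-\theta_k$ and $\theta_k-\mathbb E\theta_k$ are centered and pairwise uncorrelated. Their variances are $\mu_e/n_k=\sigma^2/x_k$ and $\sigma^2$ respectively. ∎

Formula (1) is the cost function used in [5], and it is all that we need from the model.

**Lemma 2** (Cauchy–Schwarz). *Let $a_k>0$, $A=\sum_k a_k$ and $\sum_k y_k=m$. Then*
$$\sum_k\frac{y_k^2}{a_k}=\frac{m^2}{A}+\sum_k\frac{(y_k-ma_k/A)^2}{a_k}. \tag{2}$$
*In particular, the minimum of the left side over all $y$ with sum $m$ is $m^2/A$.*

*Proof.* Expand the squares on the right. ∎

Taking $a=x$ and $y=v$ turns (1) into
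$$E_j(v)=\frac1X+\sum_k\frac{(w_k-v_k)^2}{x_k}+\|v-e_j\|^2. \tag{3}$$
Setting $v=w$, and using $\|w-e_j\|^2=\|w\|^2-2w_j+1$, gives
$$E_j(w)=\frac1X+\|w-e_j\|^2,\qquad E_i(w)-E_j(w)=\frac{2(x_j-x_i)}{X}. \tag{4}$$

### 3.3 Research ethics and social impact

Our results concern errors averaged over both the samples and the true means. They do not bound the disparity in a particular realization. They also do not decide which notion of fairness suits a given application.

## 4 Egalitarian fairness

### 4.1 Motivation

By (4), the error of the shared model has a noise term $1/X$ and a bias term $\|w-e_j\|^2$. Passing from one player to another adds at most $2c$ copies of the noise term. Personalization can reduce the bias term, but (3) charges for moving away from $w$, and the net gain is at most a factor $c+1$. The two effects fall on different terms, so they do not multiply. This is why one constant serves for all three methods.

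### 4.2 A tight bound from one comparison

**Theorem 1.** *Fix $c>0$ and a model-sharing method that either*

*(a) dominates uniform federation (Definition 3), or*

*(b) is modular (Definition 4).*

*If every player in $C$ has at most $c\cdot\mu_e/\sigma^2$ samples, then*
$$\frac{err_i(C)}{err_j(C)}\le 2c+1\qquad\text{for all } i,j\in C.$$
*For each such method and each $\epsilon>0$, some instance with two players of integer sizes meets the hypothesis and has ratio greater than $2c+1-\epsilon$.*

**Definition 3.** A method *dominates uniform federation* if, in every coalition, it assigns each player $j$ a weight vector $v^{(j)}$ with $err_j(C)=E_j(v^{(j)})\le E_j(w)$.

Uniform, coarse-grained and fine-grained federation all qualify, because $w$ is among each player's options. So does any mixture in which only some players personalize.

**Lemma 3.** *If $x_k\le c$ for all $k\in C$, then for all $i,j\in C$ and every weight vector $v$,*
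$$E_i(w)\le(2c+1)\,E_j(v).$$

*Proof.* Let $D=\|w-e_j\|^2$. By (4),
$$E_i(w)=\frac{1+2(x_j-x_i)}{X}+D\ \le\ \frac{2c+1}{X}+D. \tag{5}$$
By (3), and the two-term case $y^2/c+z^2\ge(y+z)^2/(c+1)$ of Lemma 2 in each coordinate,
$$E_j(v)\ \ge\ \frac1X+\frac{\|w-v\|^2}{c}+\|v-e_j\|^2\ \ge\ \frac1X+\frac{D}{c+1}. \tag{6}$$
Multiply (6) by $2c+1$ and compare with (5) term by term. ∎

*Proof of Theorem 1(a).* By Lemma 3,
$$err_i(C)\le E_i(w)\le(2c+1)\,E_j(v^{(j)})=(2c+1)\,err_j(C).$$

For tightness, let $C=\{s,\ell\}$. Here (1) reads $E_s(v)=v_s^2/x_s+(2+1/x_\ell)\,v_\ell^2$, so Lemma 2 gives
$$\min_v E_s(v)=\frac{2x_\ell+1}{x_s+x_\ell+2x_sx_\ell}. \tag{7}$$
Take $n_s=1$, $n_\ell=m$ and $\mu_e/\sigma^2=m/c$, so that $x_\ell=c$ and $x_s=c/m$. As $m\to\infty$, the lower bound (7) on $err_s(C)$ tends to $(2c+1)/c$. The upper bound $E_\ell(w)=1/X+2w_s^2$ on $err_\ell(C)$ tends to $1/c$. Hence the ratio tends to $2c+1$. ∎

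This completes the proof of the tight bound for uniform and fine-grained federation. The rest of this section recovers the axiomatic statements of [5]. For distinct $s,\ell\in C$ with $n_s\le n_\ell$, write $R_C=err_s(C)/err_\ell(C)$, and write $R=R_{\{s,\ell\}}$ for the ratio when the two are alone together. As in [5], sizes may now be any positive reals.

**Definition 4** ([5]). A method is *modular* if the following always hold.

- **Property 1:** $R_C\ge1$.
- **Property 2:** $R_C\le R$.
- **Property 3:** $\partial R/\partial n_\ell\ge0$.
- **Property 4:** $\partial R/\partial n_s\le0$.
- **Property 5:** $R\to2x_\ell+1$ as $n_s/n_\ell\to0$.

The limit in Property 5 is taken with $x_\ell$ fixed. As in [5], one may either shrink $n_s$ or increase $n_\ell$ and $\mu_e/\sigma^2$ together.

*Proof of Theorem 1(b), following [5].* Properties 1, 2, 4 and 5, in that order, give
$$1\le R_C\le R\le\lim_{n_s\to0}R=2x_\ell+1\le2c+1.$$
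This bounds both $R_C$ and $1/R_C$. The instances in part (a) have $x_\ell=c$ and $n_s/n_\ell=1/m$, so Property 5 gives tightness. ∎

### 4.3 Both methods are modular

**Theorem 2.** *Uniform federation and fine-grained federation are modular.*

*Proof.* **Properties 1 and 2, uniform.** Put $Q=\sum_kx_k^2$ and $K=1+X+Q/X$. By (4), $X\cdot E_j(w)=K-2x_j>0$, so
$$R_C=1+\frac{2(x_\ell-x_s)}{K-2x_\ell}.$$
This is at least $1$ and is nonincreasing in $K$. Adding a player of size $z$ changes $K$ by at least $z-\frac{Qz}{X(X+z)}$, which is positive because $Q\le X^2$. Thus adding players to $\{s,\ell\}$ cannot increase the ratio.

**Properties 1 and 2, fine-grained.** Put $p_k=x_k/(1+x_k)$, $q_k=1-p_k$ and $P=\sum_kp_k$. Since $1/p_k=1+1/x_k$, completing the square in (1) gives
$$E_j(v)=\sum_k\frac{v_k^2}{p_k}-2v_j+1=q_j+\sum_k\frac{y_k^2}{p_k},\qquad y=v-p_je_j.$$
Here $y$ ranges over all vectors with sum $q_j$. By Lemma 2,
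$$err_j(C)=q_j+\frac{q_j^2}{P},\qquad\text{so}\qquad R_C=\frac{q_s}{q_\ell}\cdot\frac{P+q_s}{P+q_\ell}. \tag{8}$$
As $q_s\ge q_\ell$, this ratio is at least $1$ and is nonincreasing in $P$. Adding players increases $P$.

**Properties 3–5, both methods.** For the pair $\{s,\ell\}$, we have
$$R=1+\frac{2(x_\ell-x_s)}{1+2g},\qquad g=\begin{cases}x_s^2/(x_s+x_\ell)&\text{(uniform)},\\ x_s&\text{(fine-grained)}.\end{cases}$$
The first case follows from $K-2x_\ell=X\cdot E_\ell(w)=1+2x_s^2/X$. The second follows from (7), whose denominator is symmetric in $s$ and $\ell$. In both cases $g$ is nonincreasing in $x_\ell$ and nondecreasing in $x_s$, which gives Properties 3 and 4. If $n_s/n_\ell\to0$ with $x_\ell$ fixed, then $0\le g\le x_s\to0$, which gives Property 5. ∎

## 5 Proportional fairness

### 5.1 Motivation

The formulas above also settle when a smaller player does at least as well as proportionality would predict. Both theorems in this section are due to [5]. Fix distinct $s,\ell\in C$ with $x_s\le x_\ell$ and abbreviate $err_j=err_j(C)$. To obtain $\alpha=1$ in Definition 2, we must show that $x_\ell\,err_\ell-x_s\,err_s\ge0$.

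### 5.2 Fine-grained federation is always 1-proportional

**Theorem 3.** *Under fine-grained federation, every coalition is $1$-proportional.*

*Proof.* Since $x_jq_j=p_j$, formula (8) gives $P\,x_j\,err_j=p_j(P+1-p_j)$. Therefore
$$P\,(x_\ell\,err_\ell-x_s\,err_s)=(p_\ell-p_s)(P+1-p_s-p_\ell)\ge0,$$
because $p_\ell\ge p_s$ and $P\ge p_s+p_\ell$. ∎

### 5.3 Uniform federation is 1-proportional if individually rational

A coalition is *individually rational* if no member does better by local learning, that is, if $err_k\le E_k(e_k)=1/x_k$ for all $k\in C$.

**Theorem 4.** *Under uniform federation, every individually rational coalition is $1$-proportional.*

*Proof.* By (4),
$$x_\ell\,err_\ell-x_s\,err_s=(x_\ell-x_s)(err_\ell-2w_s).$$
Individual rationality for $\ell$ says that $w_\ell\,err_\ell\le1/X$. Hence
$$(1-w_\ell)\,err_\ell\ \ge\ err_\ell-\frac1X\ =\ \|w-e_\ell\|^2\ \ge\ (1-w_\ell)^2+w_s^2\ \ge\ 2w_s(1-w_\ell).$$
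Dividing by $1-w_\ell>0$ gives $err_\ell\ge2w_s$. ∎

## 6 Discussion

The $2c+1$ bound for uniform and fine-grained federation follows from inequalities (5) and (6). Nothing about the method is used except that each player receives a weighted combination that is no worse for it than the shared model. Taking $i=j$ in the same two inequalities also shows that no choice of weights improves a player's error over uniform federation by more than a factor $c+1$.

Donahue and Kleinberg [5] asked what fairness guarantees other aggregation methods provide. Theorem 1(a) answers this for egalitarian fairness whenever the method dominates uniform federation, and in particular for coarse-grained federation. Our argument does not cover methods whose weights depend on the observed samples, since (1) no longer describes their error. It would be interesting to know whether a similar comparison holds for them.
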